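# Monotone Functions with Small DNFs and CNFs: Average Sensitivity Beyond the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct monotone Boolean functions of arbitrarily large maximum sensitivity $s$ whose average sensitivity is at least $s^{2/3+\eta}$, for a small absolute constant $\eta>0$. The same bound holds with $s$ replaced by the logarithm of the combined DNF and CNF size. The best exponent previously recorded is $0.61$, due to O'Donnell and Servedio. We also show that $2/3$ is exactly the right exponent if $s$ is replaced by the expected size of the union of all minimal certificates of a uniformly random input.

A second construction gives monotone functions of maximum sensitivity at most $s$ that require juntas on $2^{\Omega(s^{5/8})}$ variables to approximate, and $2^{\Omega(s^{5/8})}$ queries to learn. Both bounds are for a small constant error under the uniform distribution, and both improve on the exponent $1/2$.

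## 1 Introduction

### 1.1 Average sensitivity and the learning of monotone functions.

O'Donnell and Servedio [11] proved that a monotone function $f$ has average sensitivity $\mathrm I(f)\le\sqrt{\log P(f)}$, where $P(f)$ is the least number of monochromatic subcubes that partition its domain. By Friedgut's theorem [4], $f$ is then within any fixed constant of a junta on $2^{O(\sqrt{\log P(f)})}$ variables. Their polynomial-time algorithm for monotone decision trees rests on these two facts.

They asked what survives when the subcubes may overlap. The relevant measure is then $CDNF(f)$, the DNF size of $f$ plus its CNF size. Using an AND–OR tree in the style of Valiant [15], they found monotone functions with
$$\mathrm I(f)=\Omega\big((\log CDNF(f))^{\alpha}\big),\qquad \alpha=\log(6-2\sqrt5)\approx0.61 .$$
(Logarithms are binary unless written $\ln$.) This paper studies how large the exponent can be.

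### 1.2 Background: average versus maximum sensitivity.

For monotone $f$, the maximum sensitivity $\mathrm{sens}(f)$ is the larger of the DNF width and the CNF width [9]. Servedio and Tan conjectured that $\mathrm I(f)=o(\mathrm{sens}(f))$ for monotone $f$. The problem list [10] records this conjecture and gives the example of [11] as the tightest known. We know of no published improvement on that example. In the other direction, Scheder and Tan [13] improved the trivial bound $\mathrm I(f)\le\mathrm{sens}(f)$ by a constant factor.

The difficulty is to control both widths at once. Talagrand's random DNF [14] has width $w$ and average sensitivity $\Omega(w)$, but its CNF width is of order $w^2$.

For approximation and learning, the earlier lower bounds known to us have exponent $1/2$. Kane [6] constructed monotone decision trees of depth $s$ that are far from all juntas on $2^{c\sqrt s}$ variables. Learning monotone functions of $s$ variables takes $2^{\Omega(\sqrt s)}$ queries (see [1]).

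### 1.3 The main results.

**Theorem 1** *There are a constant $\eta>0$ and monotone Boolean functions $f$, with $\mathrm I(f)$ arbitrarily large, such that*
$$\mathrm I(f)\ge \mathrm{sens}(f)^{2/3+\eta}\qquad\text{and}\qquad \mathrm I(f)\ge(\log CDNF(f))^{2/3+\eta}.$$

The constant $\eta$ is effective but small, and we do not compute it. Our second result shows that the junta bound also fails for covers.

**Theorem 2** *There are constants $c,\epsilon_0>0$ such that, for infinitely many $s$, the following hold under the uniform distribution.*

*(a) Some monotone function of maximum sensitivity at most $s$ is $\epsilon_0$-far from every junta on $2^{cs^{5/8}}$ variables.*

*(b) There is a class of monotone functions of maximum sensitivity at most $s$, on $n\le s^{5/4}$ variables, such that learning it to error less than $\epsilon_0$ with probability greater than $1/2$ takes at least $2^{cs^{5/8}}$ examples or membership queries.*

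*All of these functions have $\log CDNF=O(s\log s)$.*

For cover size $S$, the bound in (b) is $2^{\tilde\Omega((\log S)^{5/8})}$. In contrast, [7] and [11] together show that monotone decision trees of size $S$ can be learned to constant accuracy with $\mathrm{poly}(n)\,2^{\tilde O(\sqrt{\log S})}$ membership queries. In terms of $n$ our bound is $2^{\Omega(\sqrt n)}$, which nearly matches the upper bound for all monotone functions [2]. It is subpolynomial in $S$, so it does not rule out polynomial-time learning.

### 1.4 The approach: a cubic inequality and a way around it.

The pivotal coordinates of an input $x$ are those that lie in *every* minimal certificate of $x$. Let $U(f,x)$ be the set of coordinates that lie in *some* minimal certificate of $x$.

**Theorem 3** *Every monotone Boolean function satisfies $\mathrm I(f)\le(\mathbf E_x|U(f,x)|)^{2/3}$. This is attained up to a constant factor by functions with $\mathrm I(f)$ arbitrarily large.*

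The extremal functions are compositions of Talagrand's DNF with its dual. Theorem 3 shows that going further requires inputs with many certificates, among which we can choose a cheap one. We arrange this in three steps.

1. We put costs on the leaves of the AND–OR tree of [11]. The certificate found by left-to-right evaluation then exactly maintains the cubic relation between cost and influence. The cheapest certificate is sometimes strictly cheaper, and this saving compounds with depth.
2. We implement the costly leaves by compositions of Talagrand's DNF with its dual. This beats the cubic relation for *average* certificate size.
3. We convert average certificate size into *worst-case* certificate size, losing only a constant factor in the cubic relation. Iterated composition turns the remaining gain into a power.

Two-level versions of Talagrand's function also appear in property testing [3], in a different form. Average certificate size is studied systematically in [8]. The proof of Theorem 2 builds on Kane's use of random terms as addresses [6] and on the approximation of Hamming weight by random terms in [12].

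## 2 Preliminaries

### 2.1 Certificates.

All functions are monotone maps $\{0,1\}^n\to\{0,1\}$, and inputs are uniform unless we say otherwise. A coordinate is *pivotal* at $x$ if flipping it changes $f(x)$. The mean and the maximum of the number of pivotal coordinates are $\mathrm I(f)$ and $\mathrm{sens}(f)$.

For $v\in\{0,1\}$, a *$v$-certificate* at $x$ is a subset of $\{i:x_i=v\}$ such that setting those coordinates to $v$ forces $f=v$. "Minimal" always means minimal under inclusion. Let $C_v(f,x)$ be the least size of a $v$-certificate at $x$, and set it to $\infty$ if $f(x)\ne v$. Note that $C_0(f,x)$ is nondecreasing in $x$. Writing $\mathbf E[X;A]$ for the expectation of $X$ restricted to the event $A$, define
$$C_v(f)=\max_{x:f(x)=v}C_v(f,x),\qquad \gamma_v(f)=\mathbf E[C_v(f,x);\,f(x)=v],$$
$$u_v(f)=\mathbf E[\,|U(f,x)|;\,f(x)=v].$$
All three vanish for constant functions.

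Pivotal coordinates lie in every certificate. Conversely, every element of a minimal $v$-certificate is pivotal at the input that equals $v$ exactly on that certificate. Hence
$$\mathrm{sens}(f)=\max(C_0(f),C_1(f)),\qquad CDNF(f)\le2(n+1)^{\mathrm{sens}(f)}.\tag{1}$$

### 2.2 Random functions.

As in [11], it is convenient to work with distributions over functions. A *gadget* $G$ is a distribution over monotone functions on a fixed set of variables. Put $\mu(G)=\Pr_{g\sim G,\,x}[g(x)=1]$. The quantities $\mathrm I(G)$, $\gamma_v(G)$ and $u_v(G)$ are averages over $g\sim G$, whereas $C_v(G)$ is the **maximum** over the support. The *dual* $G^*$ is obtained by negating the inputs and the output. Duality preserves $\mathrm I$ and exchanges the subscripts $0$ and $1$.

**Lemma 1 (Rebalancing)** *For every gadget $G$ and every $\nu\in[1/3,2/3]$ there is a gadget $G'$ with $\mu(G')=\nu$ and $\mathrm I(G')=\mathrm I(G)/3$, whose parameters $C_v,\gamma_v,u_v$ are at most those of $G$.*

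**Proof:** Draw from $G$ with probability $1/3$. Use the constant $1$ with probability $\nu-\mu(G)/3$, which lies in $[0,2/3]$. Use the constant $0$ otherwise. ∎

In a composition $h(G_1,\dots,G_m)$, the inner functions are drawn independently and act on disjoint *blocks* of variables. We write $H\circ G$ when $h\sim H$ and every $G_i$ equals $G$.

**Lemma 2 (Composition)** *If every $\mu(G_i)$ equals $\nu$, then*
$$\mathrm I(h(G_1,\dots,G_m))=\sum_i\Pr\nolimits_\nu[i\text{ is pivotal for }h]\cdot\mathrm I(G_i),$$
*where $\Pr_\nu$ refers to independent bits of mean $\nu$. If $\mu(G)=1/2$, then $\mu(H\circ G)=\mu(H)$ and*
$$\mathrm I(H\circ G)=\mathrm I(H)\mathrm I(G),\quad C_v(H\circ G)\le C_v(H)C_v(G),\quad u_v(H\circ G)\le2u_v(H)u_v(G).$$

**Proof:** The block outputs are independent bits of mean $\nu$. A variable is pivotal exactly when it is pivotal in its block and the block is pivotal for $h$. These two events are independent, which gives the formulas for $\mathrm I$.

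Take a minimal $v$-certificate for $h$, and a minimal $v$-certificate in each of its blocks. Their union is a $v$-certificate for the composition, and every minimal $v$-certificate has this form. The bound on $C_v$ follows. So does the bound on $u_v$, because a block conditioned to output $v$ has $\mathbf E|U|=2u_v(G)$. ∎

## 3 The exponent 2/3

### 3.1 Talagrand's random DNF.

For an integer $w\ge4$, let $T_w$ be the following random DNF on $M=w^2$ variables. The number of terms is Poisson with mean $2^w$, and each term is the AND of $w$ independent uniformly chosen variables. Part (a) below is essentially from [14].

**Lemma 3** *There is an absolute constant $c_0>0$ such that the following hold.*

*(a) $\mathrm I(T_w)\ge c_0w$.*

*(b) The expected number of terms satisfied by a uniform input is at most $\sqrt e$.*

*(c) Fix $\epsilon\in(0,1/2)$ and let $w$ be large. With probability at least $1-2^{-M}$ over $T\sim T_w$, every $y$ that has $T(y)=0$ and at most $(1/2-\epsilon)M$ ones has at most $\epsilon M$ pivotal coordinates.*

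**Proof:** At an input with $k$ ones, the number of satisfied terms is Poisson with mean $Z_k=(2k/M)^w$.

(a) A given coordinate is pivotal with probability $\mathbf E[e^{-Z_k}-e^{-Z_{k+1}}]$, where $k\sim\mathrm{Bin}(M-1,1/2)$. By Chebyshev's inequality, with probability at least $3/4$ both $2k/M$ and $2(k+1)/M$ lie in $[1-3/w,1+3/w]$. In that case $Z_{k+1}\le e^3$ and
$$Z_{k+1}-Z_k\ge(2/w)(1-3/w)^{w-1}\ge 2\cdot4^{-4}/w.$$
So each of the $w^2$ coordinates is pivotal with probability $\Omega(1/w)$.

(b) For $k\sim\mathrm{Bin}(M,1/2)$ we have $\mathbf EZ_k\le\mathbf Ee^{w(2k/M-1)}=\cosh(1/w)^M\le\sqrt e$.

(c) Fix $y$ with $k\le(1/2-\epsilon)M$ ones. If $T(y)=0$, each pivotal coordinate is the only false variable of some term. The number of terms with exactly one false variable is Poisson, with mean at most $MZ_{k+1}\le M(1-\epsilon)^w$. For large $w$ it exceeds $\epsilon M$ with probability at most $(M(1-\epsilon)^w)^{\epsilon M}\le4^{-M}$. Take a union bound over $y$. ∎

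**Lemma 4** *There is an absolute constant $c_1>0$ with the following property. Let $s_0,s_1$ be positive reals with $s_0^2\ge64s_1$ and $s_1^2\ge64s_0$, and let $\nu\in[1/3,2/3]$. Then some gadget has*
$$\mu=\nu,\qquad C_0\le s_0,\qquad C_1\le s_1,\qquad \mathrm I\ge c_1(s_0s_1)^{1/3}.$$

**Proof:** Let $a=\lfloor(s_0^2/s_1)^{1/3}\rfloor$ and $b=\lfloor(s_1^2/s_0)^{1/3}\rfloor$, so that $a,b\ge4$. Let $G$ be $T_b^*$ rebalanced to mean $1/2$. Since $C_1(T_w)\le w$ and $C_0(T_w)\le w^2$, the gadget $T_a\circ G$ has
$$C_0\le a^2b\le s_0,\qquad C_1\le ab^2\le s_1,\qquad \mathrm I\ge c_0^2ab/3.$$
Also $ab\ge\frac12(s_0s_1)^{1/3}$. Rebalance to mean $\nu$. ∎

Taking $s_0=s_1$ already gives functions with $\mathrm I(f)=\Omega(\mathrm{sens}(f)^{2/3})$.

### 3.2 Proof of the cubic inequality.

We use Harris's inequality [5]: under a product measure, an increasing event $A$ and a decreasing event $B$ satisfy $\Pr[A\cap B]\le\Pr[A]\Pr[B]$.

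**Proof of Theorem 3:** For $v\in\{0,1\}$, let $A_i^v$ be the event that, after $x_i$ is set to $v$, some minimal $v$-certificate contains $i$. Neither event depends on $x_i$. The event $A_i^1$ is increasing, $A_i^0$ is decreasing, and both occur when $i$ is pivotal.

Condition on $x_1,\dots,x_{i-1}$. Let $r_i$ be the conditional probability that $i$ is pivotal, and let $a_{i,v}$ be that of $A_i^v$. Harris's inequality gives $r_i\le a_{i,0}a_{i,1}$. By definition, $\sum_i\mathbf Ea_{i,v}=2u_v(f)$.

Since $f$ is monotone, the $i$th increment of the martingale $\mathbf E[f\mid x_1,\dots,x_i]$ is $(x_i-\frac12)r_i$. Thus $\sum_i\mathbf Er_i^2=4\mathrm{Var}(f)\le1$. By Hölder's inequality,
$$\mathrm I(f)=\sum_i\mathbf Er_i\le\sum_i\mathbf E\big[(r_i^2a_{i,0}a_{i,1})^{1/3}\big]\le(4u_0(f)u_1(f))^{1/3}\le u(f)^{2/3},$$
where $u=u_0+u_1=\mathbf E|U|$.

For tightness, let $F=T_w\circ G$, where $G$ is $T_w^*$ rebalanced to mean $1/2$. Lemma 3(b) gives $u_1(T_w)\le\sqrt e\,w$, and trivially $u_0(T_w)\le w^2$. By Lemma 2, $u(F)\le7w^3$ and $\mathrm I(F)\ge c_0^2w^2/3$. Hence some $f$ in the support of $F$ has
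$$\mathrm I(f)-\frac{c_0^2u(f)}{42w}\ge\frac{c_0^2w^2}{6}.$$
This $f$ satisfies $\mathrm I(f)\ge\frac{c_0^2}{42}\big(w^2+u(f)/w\big)\ge\frac{c_0^2}{42}u(f)^{2/3}$. ∎

## 4 Beating the cubic relation on average

### 4.1 AND–OR trees with costs.

Let $p=(\sqrt5-1)/2$, so that $p^2+p=1$. Consider a read-once AND–OR formula $h$ whose leaves are independently $1$ with probability $p$. Leaf $i$ has a positive *0-cost* $c_{i,0}$ and a positive *1-cost* $c_{i,1}$. The cost of a $v$-certificate is the sum of the $v$-costs of its leaves. Define
$$\Gamma_v(h)=\mathbf E[\text{least cost of a }v\text{-certificate};\,h=v],$$
$$J(h)=\sum_i(c_{i,0}c_{i,1})^{1/3}\Pr[i\text{ is pivotal}].$$

Let $h_0$ be a single leaf with 0-cost $p^{-2}$ and 1-cost $p^{-1}$. Then $\Gamma_0(h_0)=\Gamma_1(h_0)=1$ and $J(h_0)=1/p$. Build $h_{k+1}$ from two disjoint copies $h',h''$ of $h_k$ as follows.

- If $k$ is even, let $h_{k+1}=h'\wedge h''$. Multiply the 0-costs of $h'$ by $p^2$ and its 1-costs by $p$.
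- If $k$ is odd, let $h_{k+1}=h'\vee h''$. Multiply the 0-costs of $h'$ by $p$ and its 1-costs by $p^2$.

The costs of $h''$ are unchanged in both cases.

**Lemma 5** *There is a constant $\theta<1$ such that, for every $m\ge0$,*
$$J(h_{6m})=1/p,\qquad\Gamma_1(h_{6m})\le1,\qquad\Gamma_0(h_{6m})\le\theta^m.$$

**Proof:** By induction, $\Pr[h_k=1]=p$ for even $k$ and $\Pr[h_k=0]=p$ for odd $k$.

Let $k$ be even. A leaf of either copy is pivotal for $h_{k+1}$ exactly when it is pivotal in its own copy and the other copy equals $1$. The rescaling multiplies $(c_{i,0}c_{i,1})^{1/3}$ by $p$. Therefore $J(h_{k+1})=(p^2+p)J(h_k)=J(h_k)$. A 1-certificate must certify both copies, so likewise $\Gamma_1(h_{k+1})=(p^2+p)\Gamma_1(h_k)=\Gamma_1(h_k)$.

To certify the value $0$, use $h'$ if it equals $0$, and otherwise use $h''$. This rule gives
$$\Gamma_0(h_{k+1})\le p^2\Gamma_0(h_k)+p\,\Gamma_0(h_k)=\Gamma_0(h_k).\tag{2}$$
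The case of odd $k$ is dual. So $J$ is constant in $k$, and both $\Gamma_v$ are nonincreasing.

We next show that (2) is strict for $k=4$. As the input ranges over $h_k^{-1}(0)$, let $m_k$ and $M_k$ be the smallest and largest values of the least 0-certificate cost. Initially $m_0=M_0$. An AND step gives $m_{k+1}=p^2m_k$ and $M_{k+1}=M_k$, while an OR step multiplies both by $1+p$. Thus $m_4=p^4M_4$.

With positive probability, both copies in $h_5$ equal $0$, the least cost in $h'$ is $p^2M_4$, and the least cost in $h''$ is $p^4M_4$. Our rule then picks the more expensive copy. Hence $\theta:=\Gamma_0(h_6)<1$.

Finally, let $k$ be even. The formula $h_{k+6}$ is $h_6$ with each leaf replaced by a rescaled copy of $h_k$. A leaf of 0-cost $\sigma p^{-2}$ is replaced by a copy whose 0-costs are multiplied by $\sigma$. Conditioned on being $0$, that copy has expected least cost $\sigma p^{-2}\Gamma_0(h_k)$. Choose a cheapest 0-certificate of $h_6$ using only the values of the copies, and then certify each chosen copy optimally. This gives $\Gamma_0(h_{k+6})\le\theta\,\Gamma_0(h_k)$. ∎

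### 4.2 Implementing the costs.

**Proposition 6** *For every $K$ there is a gadget $G$ with $\mathrm I(G)>0$ and $\mathrm I(G)^3\ge K\gamma_0(G)\gamma_1(G)$.*

**Proof:** Fix $m$. If $t$ is large enough, Lemma 4 applies at every leaf $i$ of $h_{6m}$ with $s_v=tc_{i,v}$ and $\nu=p$. Substitute these gadgets for the leaves. By Lemmas 2 and 5, the resulting gadget has
$$\mathrm I\ge c_1t^{2/3}/p,\qquad\gamma_0\le t\theta^m,\qquad\gamma_1\le t.$$
It suffices to choose $m$ with $(c_1/p)^3\theta^{-m}\ge K$. ∎

## 5 From average to worst-case certificates

### 5.1 The conversion lemma.

The next lemma replaces $\gamma_0$ by $C_0$. It multiplies the cube of the influence and the product of the certificate sizes by the same factor $w^3$, up to constants.

**Lemma 7** *Let $G$ be a gadget with $\mu(G)=1/2$ and $\mathrm I(G)>0$. For every sufficiently large perfect square $w$ there is a gadget $F$ with*
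$$\mathrm I(F)\ge\tfrac{c_0}2w\,\mathrm I(G),\qquad C_0(F)\le3w^2\gamma_0(G),$$
$$C_1(F)\le wC_1(G),\qquad \gamma_1(F)\le4w\gamma_1(G).$$

**Proof:** Suppose that $G$ has $n$ variables, and write $\gamma_v=\gamma_v(G)$. Both $\gamma_0$ and $\gamma_1$ are positive because $\mathrm I(G)>0$. Put
$$\epsilon=\gamma_0/(2n)\le1/4,\qquad M=w^2,\qquad \ell=\sqrt w.$$
All asymptotics are for fixed $G$ and $w\to\infty$.

Draw $T\sim T_w$, and replace it by the constant $0$ if it lacks the property in Lemma 3(c). Draw $g_1,\dots,g_M\sim G$ on disjoint blocks $x^1,\dots,x^M$, and let $y_i=g_i(x^i)$.

Divide the blocks into groups of size $\ell$. Call a group *cheap* if it contains a set $Z$ of blocks with
$$|Z|\ge(1/2-\epsilon)\ell\qquad\text{and}\qquad\sum_{i\in Z}C_0(g_i,x^i)\le2\gamma_0\ell.$$
Define $F(x)=1$ if $T(y)=1$ or some group is not cheap. This function is monotone, since each $C_0(g_i,\cdot)$ is nondecreasing.

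*Influence.* Within a group, try the set $Z=\{i:y_i=0\}$. Each block belongs to it with probability $1/2$, and contributes to the sum an amount in $[0,n]$ with mean $\gamma_0$. By Hoeffding's inequality, some group fails to be cheap with probability at most $\delta=2Me^{-2\epsilon^2\ell}$.

So $F$ differs from $T_w\circ G$ with probability at most $\delta+2^{-M}$. Their average sensitivities therefore differ by at most $2Mn(\delta+2^{-M})=o(1)$. Now apply Lemmas 2 and 3(a).

*1-certificates.* If $T(y)=1$, certify the at most $w$ blocks of a satisfied term. If a group is not cheap, its ones form a 1-certificate of size at most $\ell n\le w$. Since $C_1(G)\ge1$, we get $C_1(F)\le wC_1(G)$.

Given $T$ and $y$, a block with $y_i=1$ has expected certificate size $2\gamma_1$. Hence $\gamma_1(F)\le2w\gamma_1+\delta\ell n\le4w\gamma_1$.

*0-certificates.* Fix any outcome of the draws and any $x$ with $F(x)=0$. Every group is cheap. Let $Z_0$ be the union of sets witnessing this, one from each group. Then $|Z_0|\ge(1/2-\epsilon)M$, and the blocks of $Z_0$ can be certified with $2\gamma_0M$ variables in total.

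Among the 0-certificates of $T$ at $y$ that contain $Z_0$, choose a minimal one $Z_1$. Let $y'$ be the string that is zero exactly on $Z_1$. Every element of $Z_1\setminus Z_0$ is pivotal for $T$ at $y'$. There are two cases.

- If $|Z_1|<(1/2+\epsilon)M$, then $|Z_1\setminus Z_0|\le2\epsilon M$.
- Otherwise $y'$ has at most $(1/2-\epsilon)M$ ones, and the property in Lemma 3(c) gives $|Z_1\setminus Z_0|\le\epsilon M$.

Take a smallest 0-certificate in every block of $Z_1$. Their union forces all groups to be cheap and forces $T=0$. Its size is at most $2\gamma_0M+2\epsilon Mn=3\gamma_0M$. ∎

### 5.2 Proof of Theorem 1.

Let $\kappa=(c_0/6)^3/12$. Take $G$ from Proposition 6 with $K=54/\kappa^2$. Rebalance $G$ to mean $1/2$ and apply Lemma 7. The result $F_1$ satisfies
$$\mathrm I(F_1)^3\ge\kappa K\,C_0(F_1)\gamma_1(F_1).$$

Next rebalance $F_1^*$ to mean $1/2$ and apply Lemma 7 again, with a new value of $w$. The result $F_2$ has
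$$\mathrm I(F_2)\ge(c_0/6)w\,\mathrm I(F_1),\qquad C_0(F_2)\le3w^2\gamma_1(F_1),\qquad C_1(F_2)\le wC_0(F_1).$$
Hence $\mathrm I(F_2)^3\ge\kappa^2K\,C_0(F_2)C_1(F_2)$. One more rebalancing gives a gadget $F$ with
$$\mu(F)=1/2,\qquad \mathrm I(F)^3\ge2C_0(F)C_1(F)>0.$$

Let $H=F\circ F^*$, $\lambda=\mathrm I(F)^2$ and $C=C_0(F)C_1(F)$. Then $\mu(H)=1/2$, $\mathrm I(H)=\lambda$, and both $C_v(H)$ are at most $C$. Moreover $\lambda^3\ge4C^2$. Since $\lambda\le C$, it follows that $C\ge4$ and
$$\alpha:=\log\lambda/\log C>2/3.$$

Suppose that $H$ has $N$ variables. By Lemma 2 and (1), the support of its $k$-fold composition contains a function $f_k$ on $N^k$ variables with
$$\mathrm I(f_k)\ge C^{\alpha k},\qquad\mathrm{sens}(f_k)\le C^k,\qquad\log CDNF(f_k)=O(kC^k).$$
Any $\eta\in(0,\alpha-2/3)$ therefore works for all large $k$. ∎

## 6 Lower bounds for juntas and learning

We will cover a constant fraction of the cube by very small cells that can be labelled arbitrarily without losing monotonicity or short certificates. Kane [6] obtains cells from the terms of a random DNF. Here each cell uses far more variables than the square root of the number that a certificate reads. To make this possible, we first select a set of blocks whose total Hamming weight is known with high precision.

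### 6.1 The construction.

Let $L$ be a large integer, and put $W=L^2$ and $B=L^3$. There are $W^2$ blocks, indexed by $(j,i)\in[W]^2$, and each has $B^2$ bits. Thus $n=L^{10}$. For a block, let $\xi$ be its number of ones minus its number of zeros, divided by $B^2$.

*Scores.* In each block, give every sequence of $BL$ positions (repetitions allowed) an independent exponential variable of rate $(2/B^2)^{BL}$. The *score* $V$ of the block is the $L$th root of the smallest variable whose sequence contains only zeros. Set $V=\infty$ if the block has no zeros.

The score is nondecreasing in the input, and fixing at most $BL$ zeros prevents it from increasing. The total rate of the all-zero sequences is $(1-\xi)^{BL}$. So we may write
$$V=\zeta^{1/L}(1-\xi)^{-B},$$
where the variables $\zeta$ of the different blocks are standard exponentials, independent of each other and of $x$. For $\tau\in[W]^W$, define
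$$V_\tau=\prod_jV_{j,\tau_j},\qquad K_\tau=\prod_j(1+\xi_{j,\tau_j})^B.$$

*Marks.* Let $\rho,\beta>0$ be parameters, to be fixed below. For each $\tau$, draw an independent Poisson process of rate $\rho$ on $(0,\infty)$. Each point $r$ of the process gives a *mark* $(\tau,r)$. The mark is *active* at $x$ if $r\le V_\tau$.

*Addresses.* Give each mark $(\tau,r)$ an independent Poisson number of *addresses*, with mean $\beta2^{BW}/r$. An address consists of $B$ independent uniform positions in each of the blocks $(j,\tau_j)$. It is *active* if its mark is active and all its positions hold ones. An active mark therefore has a Poisson number of active addresses, with mean $\beta K_\tau/r$.

Call $x$ *high* if at least two marks or at least two addresses are active. The *cell* of an address is the set of inputs that activate it and are not high. The cells are disjoint. Introduce a label $z_a$ for each address $a$ with a nonempty cell. Define $F(x,z)=1$ if $x$ is high or some active address $a$ has $z_a=1$. Activity is an increasing property, so $F$ is monotone.

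**Lemma 8** *The function $F$ and all its restrictions $F(\cdot,z)$ have maximum sensitivity at most $s=2L^8+1$, and satisfy $\log CDNF=O(s\log s)$.*

**Proof:** The value $1$ is certified by the ones in the blocks of at most two marks, together with at most one label. This uses at most $2WB^2+1=s$ variables.

To certify the value $0$, fix at most $BL$ zeros in each block so that no score can increase. No further mark can then become active. If a mark is active, also fix all zeros in its blocks, so that no further address can become active. Finally, fix the label of the active address if there is one. This uses at most $W^2BL+WB^2+1=s$ variables.

Only the smallest mark of each $\tau$ can have addresses with nonempty cells. Two addresses of one mark with identical positions are always active together. So there are at most $n^{BW}$ labels. Each certificate above uses at most one label, which gives $CDNF(F)\le2(n+1)^s(n^{BW}+1)$. ∎

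### 6.2 The cells have constant total measure.

**Lemma 9** *There is an absolute constant $\delta>0$ such that, for all large $L$, some choice of $\rho,\beta$ and of the random draws has the following property. The cells of measure at most $2^{-L^5/2}$ have total measure at least $\delta$.*

**Proof:** Draw $x$ uniformly, and condition on $x$ and the scores. Suppose that all scores are finite, and let $\Lambda=\rho\sum_\tau V_\tau$. The input lies in a cell when exactly one mark and exactly one address are active. This has probability
$$e^{-\Lambda}\sum_\tau\rho V_\tau\,\psi(\beta K_\tau/V_\tau),\qquad\text{where }\ \psi(t)=\int_0^1\frac tq\,e^{-t/q}\,dq.\tag{3}$$
The function $\psi$ is positive and continuous on $(0,\infty)$.

Let $\mathcal G$ be the event that every block has $|\xi|\le(\ln L)/B$. By Hoeffding's inequality, it fails with probability at most $2W^2e^{-(\ln L)^2/2}=o(1)$. Define
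$$\tilde V=\zeta^{1/L}e^{B\xi},\qquad\tilde V_\tau=\prod_j\tilde V_{j,\tau_j},\qquad D_\tau=\frac1L\sum_j\ln\zeta_{j,\tau_j}.$$
On $\mathcal G$, the sum of $B\xi^2$ over any $W$ blocks is at most $(\ln L)^2/L$. Hence, uniformly on $\mathcal G$ and in $\tau$,
$$V_\tau=(1+o(1))\tilde V_\tau,\qquad K_\tau/V_\tau=(1+o(1))e^{-D_\tau}.\tag{4}$$

Set $\rho=(W\,\mathbf E\tilde V)^{-W}$ and $\tilde\Lambda=\rho\sum_\tau\tilde V_\tau$. For large $L$,
$$\mathbf E\tilde V\ge\mathbf E\zeta^{1/L}\ge\tfrac12,\qquad \mathbf E\tilde V^2=\mathbf E\zeta^{2/L}\cdot\cosh(2/B)^{B^2}\le e^2.$$
The variable $\tilde\Lambda$ is a product of $W$ independent averages, each of $W$ independent copies of $\tilde V/\mathbf E\tilde V$. Therefore $\mathbf E\tilde\Lambda=1$ and $\mathbf E\tilde\Lambda^2\le(1+4e^2/W)^W=O(1)$.

Define a probability measure $Q$ on triples $(x,\zeta,\tau)$ by
$$\mathbf E_Q[Y]=\mathbf E\sum_\tau\rho\tilde V_\tau\,Y(x,\zeta,\tau).$$
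It has the following three properties.

- $\mathbf E_Q\tilde\Lambda=\mathbf E\tilde\Lambda^2=O(1)$.
- By Cauchy–Schwarz, $Q(\mathcal G^c)\le(\mathbf E\tilde\Lambda^2\cdot\Pr[\mathcal G^c])^{1/2}=o(1)$.
- Given $\tau$, the variables $\zeta_{j,\tau_j}$ are independent under $Q$, with density proportional to $t^{1/L}e^{-t}$. Their logarithms have bounded variance, so $\mathrm{Var}_Q(D_\tau)=O(W/L^2)=O(1)$.

Set $\beta=\exp(\mathbf E_QD_\tau)$. By the inequalities of Markov and Chebyshev, there is an absolute constant $A$ such that
$$Q\big(\mathcal G,\ \tilde\Lambda\le A,\ |D_\tau-\ln\beta|\le A\big)\ge1/2.$$
On this event, (4) shows that $e^{-\Lambda}(V_\tau/\tilde V_\tau)\,\psi(\beta K_\tau/V_\tau)$ is bounded below by a positive absolute constant. Taking expectations in (3), we find that with probability $\Omega(1)$ the event $\mathcal G$ holds and $x$ lies in a cell.

Condition on this outcome, on $x$, and on the active mark. The positions of the active address are independent and uniform among the ones of their blocks. Each block has at least $B^2/3$ ones, so the expected number of coinciding pairs of positions is at most $2W$. With probability at least $1-4/B$, the address therefore has at least $BW/2=L^5/2$ distinct positions. Its cell then has measure at most $2^{-L^5/2}$. Averaging over the random draws completes the proof. ∎

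### 6.3 Proof of Theorem 2.

Fix the draws as in Lemma 9, and let $q=(\delta/2)2^{L^5/2}$. This is $2^{\Omega(s^{5/8})}$. After any $q$ cells are removed, the remaining cells have total measure at least $\delta/2$. Put $\epsilon_0=\delta/4$.

For (a), a junta on at most $q$ variables reads at most $q$ labels. On every other cell, it disagrees with $F$ with probability $1/2$ over $z$. Its error is therefore at least $\epsilon_0$.

For (b), let the target be $F(\cdot,z)$ with $z$ uniform. Each example or membership query reveals at most one label. Condition on a run that makes at most $q$ of them. The unrevealed labels are still uniform, and their cells have total measure $m\ge\delta/2$. Complementing all these labels changes the hypothesis's error on those cells from $e$ to $m-e$. So the error is at least $m/2\ge\epsilon_0$ with probability at least $1/2$.

Lemma 8 gives the bounds on sensitivity and size, and $n=L^{10}\le s^{5/4}$. ∎

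## 7 Conclusion

Any power bound on the average sensitivity of monotone functions, in terms of either $\log CDNF$ or maximum sensitivity, must have exponent strictly greater than $2/3$. The exponent $2/3$ is exact for the expected union of the minimal certificates. Our results do not determine whether the best exponent in Theorem 1 is less than $1$, and they do not decide the conjecture of Servedio and Tan. It would also be interesting to know whether the exponent $5/8$ for juntas and learning can be raised to match the exponent for average sensitivity.

## References

[1] E. Blais, C. Canonne, I. Oliveira, R. Servedio, and L.-Y. Tan. Learning circuits with few negations. In *Proceedings of RANDOM*, 2015.

[2] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *Journal of the ACM*, 43(4):747–770, 1996.

[3] X. Chen, E. Waingarten, and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. In *Proceedings of STOC*, 2017.

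[4] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

[5] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[6] D. Kane. A monotone function given by a low-depth decision tree that is not an approximate junta. *Theory of Computing*, 9, 2013. arXiv:1206.6541.

[7] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra. Towards a proof of the Fourier–entropy conjecture? *Geometric and Functional Analysis*, 30, 2020.

[8] L. Köhler-Schindler and J. Steif. A study of distributional complexity measures for Boolean functions. arXiv:2408.12995, 2024.

[9] N. Nisan. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20(6):999–1007, 1991.

[10] R. O'Donnell. Open problems in analysis of Boolean functions. arXiv:1204.6447, 2012.

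[11] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3):827–844, 2007.

[12] R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. In *Proceedings of ICALP*, 2007.

[13] D. Scheder and L.-Y. Tan. On the average sensitivity and density of $k$-CNF formulas. In *Proceedings of RANDOM*, 2013.

[14] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

[15] L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366, 1984.
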